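\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\spn}{\operatorname{span}}

\title{Linear Relations and Exact Recovery of Plackett--Luce Mixtures at Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many items must be ranked so that every mixture of $k_0$ Plackett--Luce models is recovered by a model with $k\ge k_0$ components. We prove that: (i) for $k=k_0$ the answer is $2k$, as conjectured by Zhao, Piech and Xia in 2016; (ii) for $k>k_0$ the answer is $\max\{k,2k_0\}+1$; and (iii) on any fixed number $m\ge2k$ of items, the minimax rate for estimating a $k$-component mixing measure with bounded weight ratios from $n$ rankings is $n^{-1/(4k-2)}$. No genericity or separation is assumed. The thresholds follow from a classification of all linear relations among at most $3(m-1)/2$ Plackett--Luce distributions on $m$ items.
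\end{abstract}

\noindent keywords: Plackett--Luce model, mixture models, identifiability, overparameterization, minimax rates

\tableofcontents

\section{Introduction}

The Plackett--Luce model \cite{Luce,Plackett} is a standard way to learn preferences from rankings. When a population contains several types of agents one uses a mixture of such models, with applications ranging from elections \cite{GM} to the alignment of language models \cite{MoPLEx}. The fitted components are then read as the types present in the population. This reading is justified only if the distribution of rankings determines the components.

Zhao, Piech and Xia \cite{ZPX} showed that mixtures of $k$ components are not identifiable on $m\le 2k-1$ items. They proved that four items suffice for $k=2$, and conjectured that $2k$ items suffice for every $k$. They also proved identifiability outside a null set of parameters when $m\ge6$ and $k\le\lfloor (m-2)/2\rfloor!$. Later work treats partial orders \cite{ZX}, and two components observed through small slates or pairwise comparisons \cite{CKT,ZZLL}; see the survey \cite{Survey}. We know of no published proof of the conjecture for any $k\ge3$. Generic identifiability leaves open the structured populations, such as types that disagree about only a few items, and it gives no uniform error bound.

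In this paper we prove the conjecture and solve its overparameterized version, in which the fitted model has more components than the population. The latter situation is common, since the number of types is seldom known. There turn out to be exactly two obstructions to recovery near the threshold. One is the construction of \cite{ZPX}, in which the weight of a single item varies. The other comes from P\'olya's urn, and writes every Plackett--Luce model on $m$ items as a mixture of $m$ others.

The proofs address two issues. The first is linear independence of the components, to which identifiability of mixtures is classically reduced \cite{YS}. We prove it in a form that survives collisions of components, which yields rates of estimation. The second is that an overparameterized model can recover the truth even when linear independence fails, because mixing weights are positive. We must therefore know the signs of all short linear relations, and we find these relations by deleting and merging items. The classification is an analogue of the classical fact that at most $2d+1$ points which fail to impose independent conditions on plane curves of degree $d$ must include $d+2$ collinear points \cite{EGH}. Removing points by multiplication with a function that vanishes on them is the usual device in that subject.

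Section \ref{sec:glance} states the results. Section \ref{sec:prep} proves linear independence and constructs the two obstructions. Section \ref{sec:short} classifies short relations and derives the thresholds. Section \ref{sec:rates} treats estimation, and Section \ref{sec:conclusion} concludes. The main dependencies are as follows.
\[
\begin{array}{ccccc}
\boxed{\text{independence (Prop.~\ref{prop:span})}}&\longrightarrow&\boxed{\text{short relations (Thm.~\ref{thm:short})}}&\longrightarrow&\boxed{\text{threshold (Thm.~\ref{thm:threshold})}}\\[2pt]
\downarrow&&&&\\[2pt]
\boxed{\text{stability (Prop.~\ref{prop:stable})}}&\longrightarrow&\boxed{\text{minimax rate (Thm.~\ref{thm:rate})}}&&
\end{array}
\]

\section{A Glance at the Results}\label{sec:glance}

\subsection{Notations and Setting}

The items are $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_m$ is the standard basis of $\bR^m$. For a set $S$ of items, $\Delta_S$ is the set of positive vectors $(\theta_i)_{i\in S}$ modulo scaling, and $\Delta=\Delta_{[m]}$. We write
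\[
\theta(S)=\sum_{i\in S}\theta_i,\qquad p_i=\frac{\theta_i}{\theta([m])},\qquad y_{ij}=\frac{\theta_i}{\theta_i+\theta_j}.
\]
The functions $p=(p_1,\dots,p_m)$ identify $\Delta$ with the open simplex. The Plackett--Luce model with weights $\theta$ gives the ranking $\pi=(\pi_1,\dots,\pi_m)$ the probability
\begin{equation}\label{eq:PL}
P_\theta(\pi)=\prod_{r=1}^m\frac{\theta_{\pi_r}}{\theta_{\pi_r}+\theta_{\pi_{r+1}}+\dots+\theta_{\pi_m}}.
\end{equation}
Let $V$ be the span of the functions $\theta\mapsto P_\theta(\pi)$. Let $V_S$ be the corresponding space for the item set $S$, also regarded as a space of functions on $\Delta$. Thus $1\in V_S$ and $V_{\{i,j\}}=\spn\{1,y_{ij}\}$.

Let $\calG_k$ be the set of probability measures on $\Delta$ with at most $k$ atoms. For a finitely supported signed measure $\mu$, put $P_\mu=\int P_\theta\,d\mu(\theta)$. We call $\mu$ a \emph{relation} if $P_\mu=0$, that is, if $\mu$ annihilates $V$. A finite set of points is \emph{independent} if it supports no nonzero relation.

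\subsection{Recovery Problem}

\begin{defn}[recovery]
A measure $G^*\in\calG_k$ is \emph{recoverable in $\calG_k$} if $G\in\calG_k$ and $P_G=P_{G^*}$ imply $G=G^*$.
\end{defn}

\noindent\textbf{Example.} Let $G^*$ be the point mass at $(1,\dots,1)$, so that all rankings are equally likely. By symmetry, the equal mixture of
\[
(2,1,\dots,1),\quad(1,2,\dots,1),\quad\dots,\quad(1,\dots,1,2)
\]
has the same distribution. A model with $m$ components can therefore find $m$ types in a homogeneous population. This raises three questions.
\begin{itemize}
\item[(a)] \textbf{Threshold:} For which $m$ is every member of $\calG_{k_0}$ recoverable in $\calG_k$?
\item[(b)] \textbf{Structure:} What do the failures look like?
\item[(c)] \textbf{Estimation:} How accurately can the mixing measure be learned from $n$ rankings?
\end{itemize}

\subsection{Main Results}

\begin{thm}[recovery threshold]\label{thm:threshold}
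Let $1\le k_0\le k$ and $m\ge2$. Every $G^*\in\calG_{k_0}$ is recoverable in $\calG_k$ if and only if
\[
m\ \ge\ \begin{cases}2k,& k=k_0,\\ \max\{k,2k_0\}+1,& k>k_0.\end{cases}
\]
\end{thm}

The first case is the conjecture of \cite{ZPX}. By the second, one further item allows the number of fitted components to be doubled. To describe the failures we need two notions.

\begin{defn}[axial and urn relations]
An \emph{axial line in direction $i$} is the subset of $\Delta$ obtained by fixing all weights except $\theta_i$. It is \emph{symmetric} if the fixed weights are equal. A relation is \emph{axial} if it is supported on an axial line. An \emph{urn relation} is a nonzero multiple of
\begin{equation}\label{eq:urn}
\delta_{c}-\sum_{i=1}^m\frac{c_i}{c([m])}\,\delta_{c+\tau e_i},\qquad c\in\bR_{>0}^m,\quad \tau\ne0,\quad \tau>-\min_i c_i.
\end{equation}
Its atoms are the \emph{center} $c$ and the $m$ \emph{leaves} $c+\tau e_i$.
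\end{defn}

Lemma \ref{lem:urn} verifies that \eqref{eq:urn} is a relation.

\begin{thm}[short relations]\label{thm:short}
Let $\mu$ be a nonzero relation on $m$ items with $N$ atoms.
\begin{itemize}
\item[(a)] $N\ge m+1$.
\item[(b)] If $N\le 3(m-1)/2$, then $\mu$ is an axial relation or an urn relation.
\end{itemize}
\end{thm}

For estimation, fix $\kappa>1$. Let $\calG_k(\kappa)$ consist of the members of $\calG_k$ whose atoms satisfy $\theta_i/\theta_j\le\kappa$ for all $i,j$. Let $W_1$ be the Wasserstein distance for the metric
\[
\rho(\theta,\theta')=\max_{i,j}\left|\log(\theta_i/\theta_j)-\log(\theta'_i/\theta'_j)\right|.
\]

\begin{thm}[minimax rate]\label{thm:rate}
There are constants $C_1,C_2>0$, depending only on $k$ and $\kappa$, such that for all $m\ge2k$ and $n\ge1$,
\[
C_1\,n^{-\frac1{4k-2}}\ \le\ \inf_{\widehat G}\ \sup_{G\in\calG_k(\kappa)}\mathbb E\,W_1(\widehat G,G)\ \le\ C_2\Big(\frac{\log m}{n}\Big)^{\frac1{4k-2}},
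\]
where $\widehat G$ ranges over estimators based on $n$ independent rankings from $P_G$.
\end{thm}

\noindent\textbf{Example (continued).} By Theorem \ref{thm:threshold}, no model with fewer than $m$ components can misrepresent the homogeneous population. The mixture displayed above is an instance of \eqref{eq:urn}, so its symmetry was inessential: every single Plackett--Luce model is recoverable in $\calG_k$ exactly when $k\le m-1$.

\section{Preparing Lemmas and Propositions}\label{sec:prep}

We begin with two operations on items. The map $D_i:\Delta\to\Delta_{[m]\setminus\{i\}}$ deletes item $i$. The map $M_T$ merges a set $T$ of items into one item of weight $\theta(T)$; we write $M_{ij}$ when $T=\{i,j\}$. A lower star denotes the pushforward of a measure.

\begin{lemma}[deletion and merging]\label{lem:ops}
\begin{itemize}
\item[(a)] If $f\in\spn\{1,p_i\}$ and $F\in V_{[m]\setminus\{i\}}$, then $fF\in V$.
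\item[(b)] If $f\in V_T$ and $F$ belongs to the space $V$ of the merged item set, then $f\cdot(F\circ M_T)\in V$.
\end{itemize}
Hence, if $\mu$ is a relation, so are $(D_i)_*(f\mu)$ for $f\in\spn\{1,p_i\}$ and $(M_T)_*(f\mu)$ for $f\in V_T$.
\end{lemma}
\begin{proof}
We use the classical representation of $P_\theta$ as the law of the increasing order of independent exponential variables $X_i$ with rates $\theta_i$ (see \cite{Yellott}). The order induced on a subset is Plackett--Luce with the restricted weights, so $V_S\subseteq V$. For a ranking $\sigma$ of $[m]\setminus\{i\}$, formula \eqref{eq:PL} gives $p_iP_{D_i\theta}(\sigma)=P_\theta(i,\sigma)$. This proves (a).

The variable $\min_{i\in T}X_i$ is exponential with rate $\theta(T)$. By memorylessness it is independent of the order within $T$. So the order within $T$ is independent of the order of this minimum and the $X_j$, $j\notin T$. Both orders are functions of the full ranking, which proves (b).
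\end{proof}

Iterating (a), for every sequence of distinct items $i_1,\dots,i_s$ we have
\begin{equation}\label{eq:chain}
\prod_{r=2}^s f_r\in V\qquad\text{whenever}\qquad f_r\in\spn\Big\{1,\frac{\theta_{i_r}}{\theta_{i_1}+\dots+\theta_{i_r}}\Big\}.
\end{equation}

\subsection{Linear Independence of Components}

We allow the weights to lie in a finite-dimensional algebra. The algebra of functions on a finite set gives linear independence. Algebras with nilpotent elements will describe colliding components in Section \ref{sec:rates}. All algebras and subalgebras are commutative and unital. Recall that a finite-dimensional subalgebra contains the inverse of each of its elements that is invertible in the ambient algebra.

\begin{prop}[spanning small algebras]\label{prop:span}
Let $v_1,\dots,v_m$ be elements of a $\bC$-algebra such that $v(S)=\sum_{i\in S}v_i$ is invertible for every nonempty $S$. Let $A$ be the subalgebra generated by the ratios $v_i/v_j$. If $\dim A\le m$, then the elements $P_v(\pi)$ defined by \eqref{eq:PL} span $A$.
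\end{prop}
\begin{proof}
We use induction on $m$, and for fixed $m$ on $\dim A$. The case $m=1$ is trivial. The elements $p_i=v_i/v([m])$ lie in $A$, and replacing $v$ by $p$ lets us work inside $A$.

Let $W$ be the span of the $P_v(\pi)$. Let $A_i$ and $W_i$ be the analogues of $A$ and $W$ for the item set $[m]\setminus\{i\}$. The identities behind Lemma \ref{lem:ops}(a) become polynomial identities after clearing subset sums, so they hold in $A$. Thus $1\in W_i$ and
\[
W_i+p_iW_i\subseteq W.
\]
Also $A=A_i[p_i]$, because
\begin{equation}\label{eq:pj}
p_j=(1-p_i)\,\frac{v_j}{v([m]\setminus\{i\})}\qquad(j\ne i).
\end{equation}
Suppose that $W\ne A$. Then $W$ contains no nonzero ideal $J$, since induction applied to $A/J$ would give $W=W+J=A$.

We claim that $A_i\ne A$ whenever $p_i$ is not a scalar. Suppose instead that $A_i=A$. Let $t$ be an eigenvalue of multiplication by $p_i$, and let $I\neq0$ be the annihilator of $p_i-t$. The algebra $A/I$ has dimension at most $m-1$ and is generated by ratios of items other than $i$. By induction $W_i+I=A$. Therefore
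\[
(p_i-t)A=(p_i-t)W_i\subseteq W.
\]
This ideal is nonzero, a contradiction. The claim follows.

Since $1\in W\ne A$, some $p_i$ is not a scalar. If another $p_j$ were a scalar, \eqref{eq:pj} would give $p_i\in A_i$ and hence $A_i=A$. So no $p_j$ is a scalar, and $A_j\ne A$ for every $j$.

Let $B_r$ be generated by the ratios of $v_1,\dots,v_r$. If $B_r=B_{r-1}$, then $v_r/v_1\in A_r$ and hence $A_r=A$. Consequently
\[
\bC=B_1\subsetneq B_2\subsetneq\dots\subsetneq B_{m-1}=A_m\subsetneq A.
\]
This forces $\dim A_m=m-1$ and $\dim A=m$. By induction $W_m=A_m$. Finally $p_m\in W\setminus A_m$, so $W=A$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}(a)]
Let $Z\subset\Delta$ have at most $m$ points, and take $v_i=p_i|_Z\in\bC^Z$. The ratios separate points, so they generate $\bC^Z$. By Proposition \ref{prop:span}, $V|_Z=\bR^Z$. Hence $Z$ is independent.
\end{proof}

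Two distinct points are \emph{$i$-neighbors} if they have the same image under $D_i$. In that case every $p_j$ takes different values at the two points. They are \emph{$ij$-neighbors} if they have the same image under $M_{ij}$, that is, if their $p$-vectors differ by a nonzero multiple of $e_i-e_j$. For $m\ge3$, two points are $i$-neighbors for at most one $i$, and $ij$-neighbors for at most one pair $\{i,j\}$.

\begin{cor}[existence of neighbors]\label{cor:nb}
Let $\mu$ be a relation with support $Z$, and let $t\in\bR$.
\begin{itemize}
\item[(a)] If $(D_i)_*((p_i-t)\mu)=0$, then every point of $Z\cap\{p_i\ne t\}$ has an $i$-neighbor in that set.
\item[(b)] If $(M_{ij})_*((y_{ij}-t)\mu)=0$, then every point of $Z\cap\{y_{ij}\ne t\}$ has an $ij$-neighbor in that set.
\end{itemize}
In each case the hypothesis holds if the set in question has at most $m-1$ points.
\end{cor}
\begin{proof}
A nonzero mass can be cancelled only by another nonzero mass in the same fiber. The last assertion follows from Lemma \ref{lem:ops} and Theorem \ref{thm:short}(a) for $m-1$ items.
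\end{proof}

\subsection{Urn Relations}

The order in which the colors first appear in a P\'olya urn is a size-biased order of the initial weights, whatever the reinforcement; compare \cite{Pitman}. Conditioning this classical fact on the first draw gives \eqref{eq:urn}. We include a direct verification, which also covers $\tau<0$.

\begin{lemma}[urn relations]\label{lem:urn}
The measure \eqref{eq:urn} is a relation. For $m\ge3$ it has the following properties.
\begin{itemize}
\item[(a)] Each $y_{ij}$ equals its value at the center on exactly $m-1$ of the $m+1$ atoms. In particular, $y_{ij}$ is neither constant nor injective on the support.
\item[(b)] No three atoms are collinear, and any three leaves determine the support.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\pi$. Put $T_r=c_{\pi_r}+\dots+c_{\pi_m}$, $T_{m+1}=0$ and $R_r=\prod_{l\le r}T_l/(T_l+\tau)$. Then
\[
c_{\pi_r}\frac{P_{c+\tau e_{\pi_r}}(\pi)}{P_c(\pi)}=(T_r+\tau-T_{r+1})R_r=T_rR_{r-1}-T_{r+1}R_r.
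\]
The sum over $r$ is $T_1=c([m])$, so \eqref{eq:urn} is a relation.

For (a), only the leaves with indices $i$ and $j$ change $y_{ij}$. For (b), scale $(c,\tau)$ so that $c([m])+\tau=1$. The leaves are then the vertices of a simplex whose interior contains the normalized center. Moreover, $c_i$ is the value of $p_i$ shared by at least two of any three leaves, and $c$ determines $\tau$.
\end{proof}

\subsection{Relations on Lines and on Three Items}

\begin{lemma}[lines]\label{lem:line}
Let the weights be affine functions of $t$, positive on an open interval $J$. Suppose that exactly $s$ of them are constant, where $1\le s\le m-1$.
\begin{itemize}
\item[(a)] Any $s(m-s)+1$ points of this line are independent.
\item[(b)] A nonzero axial relation changes sign at least $m$ times along its line. In particular, it has at least $\lceil m/2\rceil$ atoms of each sign.
\item[(c)] Any $m+1$ points of a symmetric axial line support a relation with alternating signs.
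\end{itemize}
\end{lemma}
\begin{proof}
Order the constant items, and let $b_1<\dots<b_s$ be the partial sums of their weights. Order the items of positive slope by increasing root. Write the sum of the first $i$ of their weights as $\alpha_i(t-\xi_i)$. Then $\alpha_i$ is strictly increasing. The root $\xi_i$ is a weighted average of the first $i$ roots, so it is nondecreasing.

Let $S_{ij}$ consist of the first $i\ge1$ items of positive slope and the first $j\ge1$ constant items. Its total weight vanishes at $\zeta_{ij}=\xi_i-b_j/\alpha_i$, to the left of $J$. If $\zeta_{ij}=\zeta_{i'j'}$ and $i<i'$, then $b_{j'}/\alpha_{i'}\ge b_j/\alpha_i$, so $j<j'$. If $i=i'$, then $j=j'$.

Fix $\zeta$, and let $d(\zeta)$ be the number of pairs with $\zeta_{ij}=\zeta$. These pairs increase strictly in both indices. So there is a sequence of items in which each corresponding $S_{ij}$ is an initial segment ending with a constant item. Each such segment allows the factor $1/(t-\zeta)$ in \eqref{eq:chain}. Thus the restriction of $V$ to the line contains $(t-\zeta)^{-r}$ for $0\le r\le d(\zeta)$.

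The same argument for the items of negative slope gives poles to the right of $J$. The total multiplicity of all these poles is $s(m-s)$. By partial fractions, the restriction of $V$ contains
\[
\{q/Q:\ \deg q\le s(m-s)\}
\]
for a polynomial $Q$ without zeros in $J$. Polynomial interpolation proves (a).

For (b), take $s=m-1$. If the relation had at most $m-1$ sign changes, some $q/Q$ would have the same sign as the relation at every atom, and would have positive integral.

Part (c) is the construction of \cite{ZPX}. On a symmetric axial line, $P_\theta(\pi)$ depends on $\pi$ only through the position of the varying item. So the restriction of $V$ has dimension at most $m$, and $m+1$ points support a nonzero relation. Its signs alternate by (b).
\end{proof}

\begin{lemma}[three items]\label{lem:three}
Let $m=3$, and let $Z\subset\Delta$ have at least five points. If none of $y_{12},y_{13},y_{23}$ is constant on $Z$, then $\dim V|_Z\ge4$.
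\end{lemma}
\begin{proof}
First suppose that four points of $Z$ lie on a line $L$. If some $y_{ij}$ is constant on $L$, choose three of these points and a point of $Z$ with a different value of $y_{ij}$. The first three are independent by Theorem \ref{thm:short}(a), and hence so are all four.

Otherwise $\theta_1,\theta_2,\theta_3$ restrict on $L$ to pairwise nonproportional binary linear forms. Their three pairwise sums are not all proportional. If exactly two of these sums are proportional, then $\theta_1+\theta_2+\theta_3$ is a positive combination of the two directions that occur, and gives a third direction. So among the forms $\theta(S)$ with $|S|\ge2$ there are three pairwise nonproportional ones, say $g_1,g_2,g_3$. Since $\theta_i/\theta(S)\in V$ for $i\in S$, the space $V|_L$ contains $\ell/g_r$ for every linear form $\ell$. By partial fractions it contains every cubic form divided by $g_1g_2g_3$. Thus the four points are independent.

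Now suppose that no four points of $Z$ are collinear. Then $Z$ lies on at most one conic. If $\dim V|_Z\le3$, then $p_1,p_2,p_3$ span $V|_Z$. Since $y_{12}p_3\in V$, there is a linear form $\ell$ such that
\[
\theta_1\theta_3-(\theta_1+\theta_2)\ell(\theta)
\]
vanishes on $Z$. This nonzero quadratic form also vanishes at $e_3$ and $e_1-e_2$. By symmetry and uniqueness of the conic, it vanishes at all $e_i$ and all $e_i-e_j$. It then has three zeros on each coordinate line, so it is divisible by $\theta_1\theta_2\theta_3$. This is impossible.
\end{proof}

\section{Short Relations and Recovery}\label{sec:short}

\subsection{Classification of Short Relations}

We prove Theorem \ref{thm:short}(b) by induction on $m$, and for fixed $m$ on $N$. Throughout this subsection, $\mu$ is a nonzero relation with support $Z$, where $N=|Z|\le3(m-1)/2$, and the induction hypothesis is in force. Theorem \ref{thm:short}(a) implies
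\begin{equation}\label{eq:range}
m\ge5,\qquad 6\le m+1\le N\le 2m-4.
\end{equation}
Call a relation \emph{reduced} if it is on $m-1$ items and has at most $N-2$ atoms, or is on $m-2$ items and has at most $N-3$ atoms. We use two facts repeatedly.
\begin{itemize}
\item[(F1)] A nonzero reduced relation is axial or an urn relation, and it can exist only if $m\ge7$.
\item[(F2)] The hypothesis of Corollary \ref{cor:nb} holds for every value that $p_i$, or $y_{ij}$, takes on at least $m-3$ points of $Z$.
\end{itemize}
Indeed, a reduced relation satisfies the bound of Theorem \ref{thm:short}(b) for its own number of items. If it is nonzero, Theorem \ref{thm:short}(a) gives $N\ge m+2$, whence $m\ge7$. Fact (F2) follows from $N-(m-3)\le m-1$.

Say that items $i$ and $j$ belong to the same \emph{class} if $y_{ij}$ is constant on $Z$. This is an equivalence relation. A class is \emph{large} if it has at least $\min\{4,\lceil m/2\rceil\}$ items. So a large class has at least three items, and at least four when $m\ge7$.

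\begin{lemma}[large class]\label{lem:large}
If there is a large class, then $\mu$ is axial.
\end{lemma}
\begin{proof}
Let $C$ be a large class and $R=[m]\setminus C$. Scale the points of $Z$ so that the weights in $C$ are constant. Each $a\in R$ then has a nonconstant weight $u_a:Z\to\bR$. If $|R|\le1$ we are done. We assume $|R|\ge2$ and derive a contradiction.

Consider a nonzero reduced relation obtained from $\mu$ by deletions and merges involving at most two items of $C$. By (F1), $m\ge7$, so two items of $C$ are untouched. Their ratio is constant. By Lemma \ref{lem:urn}(a) the relation is axial, and its direction is neither of these two items. Therefore
\begin{equation}\label{eq:one}
\text{at most one item has nonconstant weight on the support of such a relation.}
\end{equation}
Fix distinct $g,h\in C$. Merging $g$ into an item of $R$, and then possibly merging $h$ into another or deleting it, is injective on $Z$. This is because a third item of $C$ retains the scale.

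\emph{Step 1: every $u_a$ is injective.} Otherwise $y_{ag}$ takes some value $t$ at least twice. Then $(M_{ag})_*((y_{ag}-t)\mu)$ is reduced and nonzero, and so has at least $m$ atoms. By \eqref{eq:one} and $|R|\ge2$, some $u_b$ is constant on at least $m$ points of $Z$. Let $t'$ be the value of $y_{bg}$ there. By (F2), $(M_{bg})_*((y_{bg}-t')\mu)=0$. But $M_{bg}$ is injective on $Z$ and $u_b$ is nonconstant, a contradiction.

\emph{Step 2: for distinct $a,b\in R$, the functions $1,u_a,u_b,u_au_b$ are dependent on $Z$.} When we merge $a$ with $g$ and $b$ with $h$, Lemma \ref{lem:ops} allows every multiplier in
\[
\spn\{1,y_{ag},y_{bh},y_{ag}y_{bh}\}=\frac{\spn\{1,u_a,u_b,u_au_b\}}{(u_a+\theta_g)(u_b+\theta_h)}.
\]
If this space had dimension four on $Z$, one of its members would vanish at three points of $Z$ without vanishing on all of $Z$. It would give a nonzero reduced relation in which both merged items have nonconstant weight, by Step 1. This contradicts \eqref{eq:one}.

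\emph{Step 3: the functions $1,u_a,u_b$ are dependent on $Z$.} Suppose not. By Step 2, the $N$ distinct points $(u_a,u_b)$ lie on a conic
\[
(u_a-\alpha)(u_b-\beta)=\gamma.
\]
By Step 1, $\gamma\ne0$. So the conic is irreducible, and no three of the points are collinear. We distinguish two cases.
\begin{itemize}
\item[i)] $R=\{a,b\}$. Put $u=u_a+u_b$. The functions $1,u_a,u,u_au$ are independent on $Z$. Indeed, by B\'ezout's theorem and $N\ge6$, a dependence would be a multiple of the equation of the conic, which its quadratic part rules out. Merge $a$ with $g$ and delete $h$. The allowed multipliers are $\spn\{1,y_{ag},p_h,y_{ag}p_h\}$, which is $\spn\{1,u_a,u,u_au\}$ times a positive function. As in Step 2, this contradicts \eqref{eq:one}.
\item[ii)] $R$ contains a third item $l$. Let $T=\{a,b,g\}$. Lemma \ref{lem:three} applies to the restriction of $Z$ to $T$. So some $f\in V_T$ vanishes at three points of $Z$ but not on all of $Z$. The map $M_T$ is injective on $Z$ because $u_l$ is. Hence $(M_T)_*(f\mu)$ is reduced and nonzero, with at least $m-1$ atoms. By \eqref{eq:one}, $u_a+u_b$ is constant on the corresponding points of $Z$. This gives three collinear points, a contradiction.
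\end{itemize}
By Step 3, $Z$ lies on a line along which exactly the weights in $C$ are constant. Lemma \ref{lem:line}(a) gives $N\ge|C||R|+2\ge2m-2$, contradicting \eqref{eq:range}.
\end{proof}

\begin{lemma}[no repeated ratio]\label{lem:inj}
If every $y_{ij}$ is constant or injective on $Z$, then there is a large class.
\end{lemma}
\begin{proof}
This is clear if there are at most two classes. Otherwise let $T$ contain one item from each of three largest classes. A class disjoint from $T$ has at most $m/4$ items.

If all $m-3$ items outside $T$ are in one class, that class meets $T$, because $m-3>m/4$. It has $m-2$ items and is large.

Otherwise some $y_{ij}$ with $i,j\notin T$ is injective on $Z$, and so is $M_T$. By Lemma \ref{lem:three}, choose $f\in V_T$ vanishing at three points of $Z$ but not on all of $Z$. Then $\nu=(M_T)_*(f\mu)$ is reduced and nonzero, so $m\ge7$. Since $y_{ij}$ is injective on its support, $\nu$ is not an urn relation. It is therefore axial.

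Hence at least $m-4$ items outside $T$ have pairwise ratios that are constant on the support of $\nu$. These ratios are not injective on $Z$, so the items lie in one class. As $m-4>m/4$, this class meets $T$. It has at least $m-3\ge4$ items.
\end{proof}

\begin{lemma}[repeated ratio]\label{lem:rep}
If some $y_{ij}$ is neither constant nor injective on $Z$, then there is a large class or $Z$ contains the support of an urn relation.
\end{lemma}
\begin{proof}
Assume that there is no large class.

Given a set $C$ of items and $o\in\Delta_C$, a point $w\in Z$ partitions $C$ into blocks according to the value of $w_a/o_a$. Call $w$ \emph{central} if there is one block. Let $\chi(w)$ count the pairs $\{a,b\}\subseteq C$ lying in different blocks; these are the pairs with $y_{ab}(w)\ne y_{ab}(o)$. A noncentral point has $\chi(w)\ge|C|-1$. Call $(C,o)$ \emph{closed} if
\[
(M_{ab})_*\big((y_{ab}-y_{ab}(o))\mu\big)=0\qquad\text{for all distinct }a,b\in C.
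\]
In that case Corollary \ref{cor:nb}(b) gives, for each pair counted by $\chi(w)$, an $ab$-neighbor $w'\in Z$ of $w$ with $y_{ab}(w')\ne y_{ab}(o)$. These $\chi(w)$ neighbors are distinct and noncentral, and they share the coordinates $p_l$, $l\notin C$, with $w$.

\emph{Step 1: there is a closed pair $(C,o)$ with $C=[m]\setminus\{i,j\}$ such that $(p_i,p_j)$ is not constant on $Z$.} Consider all relations
\[
\nu=(M_{ij})_*((y_{ij}-t)\mu),
\]
where $i\ne j$ and $y_{ij}$ takes the value $t$ at least twice on $Z$. They are reduced.

Suppose that all of them vanish. Choose one for which $y_{ij}$ is nonconstant. By Corollary \ref{cor:nb}(b), $Z$ contains two $ij$-neighbors. They have different values of $p_i$, and the same restriction $o$ to $C=[m]\setminus\{i,j\}$. Every value $y_{ab}(o)$ is thus taken at least twice, so $(C,o)$ is closed.

Suppose next that some $\nu$ is an urn relation. Let $o$ be the restriction of its center to $C=[m]\setminus\{i,j\}$. By Lemma \ref{lem:urn}(a), every value $y_{ab}(o)$ is taken on at least $m-2$ points of $Z$. So $(C,o)$ is closed by (F2). Moreover, $p_i+p_j$ is not constant on the leaves of $\nu$.

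By (F1), the remaining possibility is that some $\nu$ is nonzero and axial, with $m\ge7$. Then at least $m$ points of $Z$ have the same restriction $o$ to a set $C'$ of $m-3$ items. The pair $(C',o)$ is closed by (F2). A noncentral point and its neighbors would give at least $m-3$ noncentral points, whereas there are at most $N-m\le m-4$. So all points are central, and $C'$ lies in a large class. This was excluded.

\emph{Step 2: counting noncentral points.} Fix $(C,o)$ from Step 1. Since $C$ has $m-2$ items and there is no large class, some $w^0\in Z$ is noncentral. Put $c_i=p_i(w^0)$ and $c_j=p_j(w^0)$. Let $O$ be the set of noncentral points of $Z$ with $(p_i,p_j)=(c_i,c_j)$. For each $w\in O$,
\[
|O|\ge1+\chi(w)\ge m-2.
\]
By (F2), Corollary \ref{cor:nb}(a) applies to the values $c_i$ and $c_j$. After possibly exchanging $i$ and $j$, some point of $Z$ has $p_i\ne c_i$. It has an $i$-neighbor with the same property. These two points have different values of $p_j$, so one of them has $p_j\ne c_j$, and thus has a $j$-neighbor with $p_j\ne c_j$. We have found three points of $Z\setminus O$. Therefore
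\[
\chi(w)\le N-4\le(3m-11)/2\qquad(w\in O).
\]
It follows that every $w\in O$ has exactly two blocks, of sizes $1$ and $m-3$. Indeed, for $m=5$ the only other nontrivial partition has $\chi=3>2$. For $m\ge6$, the blocks of any other nontrivial partition can be collected into two groups with at least two items each. This gives $\chi\ge2(m-4)>(3m-11)/2$.

\emph{Step 3: finding $m-2$ leaves.} By Step 2 we can write
\[
p(w^0)=c+\tau e_a,
\]
where $a\in C$, $\tau\ne0$, and $c$ is a positive vector whose restriction to $C$ is proportional to $o$. For $b\in C\setminus\{a\}$, the point $w^0$ has a neighbor $w'\in O$ with
\[
p(w')=c+(\tau-s)e_a+se_b,\qquad s\ne0,\qquad y_{ab}(w')\ne y_{ab}(o).
\]
The ratio $p_l(w')/c_l$ equals $1$ on the nonempty set $C\setminus\{a,b\}$. Its value at $b$ differs from $1$ and from its value at $a$. Since $w'$ has only two blocks, the value at $a$ is $1$, so $s=\tau$. Thus $Z$ contains the $m-2$ points $c+\tau e_b$, $b\in C$.

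\emph{Step 4: finding the center and the last two leaves.} For every $l\in[m]$, at least $m-3$ of the points just found have $p_l=c_l$. By (F2), Corollary \ref{cor:nb}(a) applies to all the values $c_l$. Call $x\in Z$ \emph{exceptional} if $p_l(x)\ne c_l$ for all $l$. Such a point has an $l$-neighbor in $Z$ for every $l$.

We claim that no point $x=c+se_l$ with $s\ne0$ is exceptional. Otherwise, for each $b\ne l$, it has a neighbor $c+se_l+s_be_b\in Z$ with $s_b\ne0$. This neighbor is not proportional to any $c+\tau e_r$, since an item outside $\{l,b,r\}$ would force the scaling factor to be $1$. Being exceptional, $x$ is not such a point either. So $N\ge(m-2)+1+(m-1)$, contradicting \eqref{eq:range}.

Now $w^0$ has an $a$-neighbor $x\in Z$ with $p_a(x)\ne c_a$. For $l\ne a$ we have $p_l(x)\ne p_l(w^0)=c_l$. So $x$ is exceptional and lies on an axial line through $c$. By the claim, $x=c$ in $\Delta$.

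For $l\in\{i,j\}$, this point has an $l$-neighbor $x'\in Z$ with $p_l(x')\ne c_l$. By the claim, $x'$ is not exceptional. So $p_b(x')=c_b$ for some $b\ne l$, and hence for all $b\ne l$. That is, $p(x')=c+\tau e_l$. The set $Z$ therefore contains the center $c$ and all $m$ leaves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}(b)]
By Lemmas \ref{lem:large}--\ref{lem:rep}, either $\mu$ is axial or $Z$ contains the support $U$ of an urn relation. In the second case, subtract a multiple of this urn relation so as to cancel one atom of $U$. The result $\mu'$ is supported in $Z$ and has fewer than $N$ atoms.

Suppose that $\mu'\ne0$. It has at least $m+1$ atoms, so at least $2(m+1)-N\ge6$ of them lie in $U$. By induction, $\mu'$ is axial or an urn relation. It is not axial, since no three points of $U$ are collinear. If it is an urn relation, then at least four points are leaves of both urn relations. By Lemma \ref{lem:urn}(b) its support is $U$, although one atom of $U$ was cancelled. Hence $\mu'=0$.
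\end{proof}

\subsection{Recovery Thresholds}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Recovery fails for some $G^*\in\calG_{k_0}$ if and only if there is a nonzero relation with at most $k_0$ positive and at most $k$ negative atoms. In one direction, take $G^*-G$. In the other, a relation has total mass zero, and we normalize its positive and negative parts.

Lemma \ref{lem:line}(c) gives a relation with $\lfloor(m+1)/2\rfloor$ positive and $\lceil(m+1)/2\rceil$ negative atoms. So recovery fails if $k=k_0$ and $m\le2k-1$, or if $k>k_0$ and $m\le2k_0$. The relation \eqref{eq:urn} shows that it also fails if $m\le k$. This proves necessity.

For $k=k_0$, sufficiency is Theorem \ref{thm:short}(a). Let $k>k_0$ and $m\ge\max\{k,2k_0\}+1$. A relation as above would have at most
\[
k_0+k\le\frac{m-1}2+(m-1)
\]
atoms, so Theorem \ref{thm:short}(b) applies. An axial relation has at least $\lceil m/2\rceil>k_0$ positive atoms. An urn relation has $m>k$ atoms of one sign. Both are excluded.
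\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccccc|}
\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=6$ & $k=7$\\ \hline
$k_0=1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
$k_0=2$ &   & 4 & 5 & 5 & 6 & 7 & 8\\
$k_0=3$ &   &   & 6 & 7 & 7 & 7 & 8\\ \hline
\end{tabular}
\caption{The least $m\ge2$ for which every mixture of $k_0$ components is recoverable in $\calG_k$.}
\end{table}

The classification also gives information about individual mixtures.

\begin{cor}[individual mixtures]
\begin{itemize}
\item[(a)] Let $G^*$ have exactly $k_0$ atoms, no two on a common axial line, and let $m\ge4k_0-1$ and $k\ge k_0$. Then $G^*$ is recoverable in $\calG_k$ if and only if $k\le k_0+m-2$.
\item[(b)] Let $m=2k-1\ge5$. If two distinct members of $\calG_k$ give the same distribution, then all their atoms lie on one symmetric axial line.
\end{itemize}
\end{cor}
\begin{proof}
(a) Replacing one atom by the leaves of an urn relation gives a different measure with at most $k_0+m-1$ atoms and the same distribution. Conversely, suppose that $G\ne G^*$ has at most $k_0+m-2$ atoms and $P_G=P_{G^*}$. The relation $G^*-G$ has at most $2k_0+m-2\le3(m-1)/2$ atoms, of which at most $k_0<m/2$ are positive. So it is a positive multiple of \eqref{eq:urn}, centered at an atom of $G^*$. Then $G$ charges the $m$ leaves and the other $k_0-1$ atoms of $G^*$. None of the latter is a leaf, by hypothesis. So $G$ has too many atoms.

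(b) The difference has exactly $m+1\le3(m-1)/2$ atoms, $k$ of each sign. It is therefore axial, and its support contains the atoms of both measures. Let $t$ be the varying weight. If the $m-1$ fixed weights are not all equal, they have at least $m$ distinct nonempty subset sums $s$: their partial sums in increasing order, and their total minus the smallest weight. The functions $1$ and $t/(t+s)$ lie in $V$. By partial fractions they interpolate any values at $m+1$ points, a contradiction.
\end{proof}

\section{Estimation from Finitely Many Rankings}\label{sec:rates}

Rates for finite mixtures are often deduced from linear independence of the component distributions and their higher derivatives, as in \cite{HK}. Full independence of derivatives fails here for every $m$. Indeed, the coefficient of $\tau^2$ in \eqref{eq:urn} gives
\[
\sum_{i=1}^m\theta_i\,\frac{\partial^2P_\theta}{\partial\theta_i^2}=0.
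\]
We use instead the fact that a limit of measures with few atoms factors through an algebra of small dimension, an idea familiar from the study of secant varieties \cite{BB}.

\subsection{Stability of Recovery}

\begin{prop}[rankings control moments]\label{prop:moment}
Let $K\subset\Delta$ be compact. There is a constant $C_K$ such that every signed measure $\mu$ with at most $m$ atoms, all in $K$, satisfies
\[
\|\mu\|:=\max_{|\alpha|\le m-1}\Big|\int p^\alpha\,d\mu\Big|\ \le\ C_K\max_\pi|P_\mu(\pi)|.
\]
\end{prop}
\begin{proof}
Let $Q=\prod_{S\ne\emptyset}p(S)$, and let $\mathcal R$ be the complex algebra of functions on $\Delta$ generated by $p_1,\dots,p_m$ and $1/Q$. We first show that
\begin{equation}\label{eq:bounded}
\Big|\int f\,d\mu\Big|\le C_{f,K}\|\mu\|\qquad(f\in\mathcal R).
\end{equation}
List the atoms as $z_1,\dots,z_m$, with repetitions if needed. On the support of $\mu$ we have $\prod_r(Q-Q(z_r))=0$. This expresses $1/Q$ as a polynomial in $Q$ of degree at most $m-1$, with coefficients bounded in terms of $K$. On the support we also have $\prod_r(p_{j_r}-p_{j_r}(z_r))=0$ for any $j_1,\dots,j_m$. This expresses each monomial of degree $m$ through monomials of lower degree, with bounded coefficients. Repeated substitution proves \eqref{eq:bounded}.

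If the proposition fails, there are such measures $\mu_s$ with $\|\mu_s\|=1$ and $P_{\mu_s}\to0$. The space $\mathcal R$ has countable dimension. By \eqref{eq:bounded}, along a subsequence
\[
\lambda(f)=\lim_s\int f\,d\mu_s
\]
exists for every $f\in\mathcal R$. The functional $\lambda$ is nonzero and annihilates $V$.

The bilinear form $(f,g)\mapsto\lambda(fg)$ has rank at most $m$, since its minors of order $m+1$ are limits of zero minors. Its radical $J$ is therefore an ideal of codimension at most $m$, and $\lambda$ vanishes on $J$. In $\mathcal R/J$ all subset sums of the $p_i$ are invertible. The ratios $p_i/p_j$ generate this algebra, because the subalgebra they generate contains the $1/p_i$ and is closed under inverses. By Proposition \ref{prop:span}, $V$ spans $\mathcal R/J$. So $\lambda=0$, a contradiction.
\end{proof}

For a ranking $\sigma$ of a subset of the items, let $P_G(\sigma)$ be the probability that the full ranking induces $\sigma$. Let $\Sigma$ be the set of all rankings of subsets of size $2k$. The first half of the next proof is the moment comparison argument of \cite{WY,DWYZ}, included for completeness.

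\begin{prop}[stability]\label{prop:stable}
There is a constant $C$, depending only on $k$ and $\kappa$, such that for all $m\ge2k$ and $G,G'\in\calG_k(\kappa)$,
\[
W_1(G,G')^{2k-1}\le C\max_{\sigma\in\Sigma}|P_G(\sigma)-P_{G'}(\sigma)|.
\]
\end{prop}
\begin{proof}
Let $\mu=G-G'\neq0$, and let $Z$ be the union of the two supports. Below, $C$ denotes constants depending only on $k$ and $\kappa$.

First let $m=2k$. The metric $\rho$ is comparable to the Euclidean distance between $p$-vectors on the set of allowed weights. A random direction and a union bound give a linear form $\ell$ in $p$, of norm one, such that $\rho(z,z')\le C|\ell(z)-\ell(z')|$ for all $z,z'\in Z$. On the real line, the Wasserstein distance is the $L^1$ distance between distribution functions. So there are consecutive values $x<x+\delta$ of $\ell$ on $Z$ such that
\[
W_1(G,G')\le C\delta h,\qquad h=|\mu(\{\ell\le x\})|\le1.
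\]
Let $q$ be the polynomial of least degree that interpolates the indicator of $(-\infty,x]$ on $\ell(Z)$. A divided difference of positive order vanishes if all its nodes are on one side of the gap. Otherwise its extreme nodes are at distance at least $\delta$. By induction, divided differences of order $r$ are at most $(2/\delta)^r$ in absolute value. By Newton's formula, $q\circ\ell$ has degree at most $2k-1$ and coefficients at most $C\delta^{-(2k-1)}$. Therefore
\[
W_1(G,G')^{2k-1}\le C\delta^{2k-1}h=C\delta^{2k-1}\Big|\int q\circ\ell\,d\mu\Big|\le C\|\mu\|.
\]
Proposition \ref{prop:moment} completes this case.

For general $m$, put $x(z)=(\log(z_i/z_1))_{i\in[m]}$. The differences $x(z)-x(z')$, for $z,z'\in Z$, span a space $E$ of dimension $r\le2k-1$. Choose $r$ coordinates for which the corresponding minor of a basis of $E$ has largest absolute value. By Cramer's rule, every coordinate on $E$ is a combination of these with coefficients in $[-1,1]$. Let $S$ be a set of $2k$ items containing these coordinates and item $1$. Then
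\[
\rho(z,z')\le2\|x(z)-x(z')\|_\infty\le2r\,\rho(z|_S,z'|_S)\qquad(z,z'\in Z).
\]
So restriction to $S$ is injective on $Z$ and decreases $W_1(G,G')$ by a factor of at most $2r$. Now apply the first case to the restricted measures.
\end{proof}

\subsection{Minimax Rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\widehat P(\sigma)$ be the empirical frequency of $\sigma\in\Sigma$. Let $\widehat G$ minimize $\max_{\sigma}|P_{G'}(\sigma)-\widehat P(\sigma)|$ over $G'$ in the compact set $\calG_k(\kappa)$. Since $|\Sigma|\le m^{2k}$, Hoeffding's maximal inequality gives
\[
\mathbb E\max_\sigma|P_{\widehat G}(\sigma)-P_G(\sigma)|\le2\,\mathbb E\max_\sigma|\widehat P(\sigma)-P_G(\sigma)|\le\sqrt{\frac{2\log(2m^{2k})}{n}}.
\]
Proposition \ref{prop:stable} and Jensen's inequality give the upper bound.

For the lower bound we use the usual two-point construction with matching moments, as in \cite{HK,WY}. Put $d=2k-1$, and let $0<\varepsilon\le\min\{1/2,\kappa-1\}/d$. For $0\le r\le d$, give the point $(1+r\varepsilon,1,\dots,1)$ the mass $2^{1-d}\binom dr$. The even indices define $G\in\calG_k(\kappa)$, and the odd indices define $G'\in\calG_k(\kappa)$. Their supports are at distance at least $2\varepsilon/3$, so $W_1(G,G')\ge2\varepsilon/3$.

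In the exponential representation, the two mixtures differ only in the law of $X_1$, which is independent of the other variables. Let $f$ and $\tilde f$ be its two densities. Up to a constant factor, $f-\tilde f$ is a difference of order $d$ and step $\varepsilon$ of the function $t\mapsto te^{-tx}$ on $[1,3/2]$. Hence
\[
|f(x)-\tilde f(x)|\le C\varepsilon^d(1+x)^de^{-x},\qquad \tilde f(x)\ge e^{-3x/2},
\]
with $C$ depending only on $k$. By data processing,
\[
\mathrm{KL}(P_G\,\|\,P_{G'})\le\int_0^\infty\frac{(f-\tilde f)^2}{\tilde f}\,dx\le C'\varepsilon^{2d}.
\]
Take $\varepsilon$ to be a sufficiently small constant times $n^{-1/(2d)}$. By Pinsker's inequality, the laws of the two samples are then at total variation distance at most $1/2$. Le Cam's two-point bound gives a maximal risk of at least $W_1(G,G')/4\ge\varepsilon/6$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

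We found the exact number of items needed to recover every Plackett--Luce mixture, for all numbers of true and fitted components. When the two numbers agree, the threshold is the conjectured value $2k$, and the optimal rate of estimation already holds there. At overparameterization, the threshold is set by two families of relations: those on axial lines, and those coming from P\'olya's urn.

Several questions remain. First, the bound $3(m-1)/2$ in Theorem \ref{thm:short} is what the recovery threshold requires, and it may not be the largest possible. For $m\ge4$ it cannot be raised to $2m-2$. Indeed, on the line $(t,t,1,\dots,1)$ all ranking probabilities are bounded rational functions with common denominator $\prod_{j=1}^{m-2}(t+j)(2t+j)$, so any $2m-2$ points of this line are dependent. Second, the constant in Proposition \ref{prop:moment} comes from compactness, and we have not determined its dependence on $k$ or the exact dependence of the minimax risk on $m$. Finally, for $\max\{k,2k_0\}<m<2k$ we have proved recovery but have not determined the optimal rate of an overparameterized estimator.

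\begin{thebibliography}{99}

\bibitem{BB} W. Buczy\'nska and J. Buczy\'nski. Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes. \emph{Journal of Algebraic Geometry}, 23, 2014.

\bibitem{CKT} F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. In \emph{ICML}, 2018.

\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 2023.

\bibitem{EGH} D. Eisenbud, M. Green and J. Harris. Cayley--Bacharach theorems and conjectures. \emph{Bulletin of the American Mathematical Society}, 33, 1996.

\bibitem{Survey} S. Fang, R. Han, Y. Luo and Y. Xu. Recent advances in the Bradley--Terry model: theory, algorithms, and applications. arXiv:2601.14727, 2026.

\bibitem{GM} I. C. Gormley and T. B. Murphy. Exploring voting blocs within the Irish electorate: a mixture modeling approach. \emph{Journal of the American Statistical Association}, 103, 2008.

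\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2018.

\bibitem{MoPLEx} D. Li, Z. Zhang, L. Wang and H. R. Zhang. MoPLEx: estimating Plackett--Luce mixture models for multi-objective alignment. arXiv:2608.25200, 2026.

\bibitem{Luce} R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{Pitman} J. Pitman. Random discrete distributions invariant under size-biased permutation. \emph{Advances in Applied Probability}, 28, 1996.

\bibitem{Plackett} R. L. Plackett. The analysis of permutations. \emph{Applied Statistics}, 24, 1975.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.

\bibitem{YS} S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39, 1968.

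\bibitem{Yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15, 1977.

\bibitem{ZZLL} X. Zhang, X. Zhang, P.-L. Loh and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

\bibitem{ZPX} Z. Zhao, P. Piech and L. Xia. Learning mixtures of Plackett--Luce models. In \emph{ICML}, 2016. arXiv:1603.07323.

\bibitem{ZX} Z. Zhao and L. Xia. Learning mixtures of Plackett--Luce models from structured partial orders. In \emph{NeurIPS}, 2019. arXiv:1910.11721.

\end{thebibliography}

\end{document}
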